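# Unsupervised Learning Under a Semiparametric Clusterwise Elliptical Distribution Without Separation: Minimax Estimation, Cluster Selection, and the Exceptional Role of the Normal Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ unlabeled observations from a mixture of at most $k\ge2$ elliptical distributions in dimension $p\ge2$, with a common unknown scatter matrix and a common unknown generator. The number of clusters and the centers are bounded, and the scatter eigenvalues are bounded above and below. No separation, balance, density, moment, or initialization condition is needed for the upper bounds.

For every non-normal generator, a two-phase minimum-distance procedure estimates the mixing distribution at the Wasserstein rate $(p/n)^{1/4}+n^{-1/(4k-2)}$, and the scatter matrix up to scale at the rate $(p/n)^{1/2}$. The constants depend on the generator. For a class of smooth generators that includes all $t$ distributions, the first rate is optimal even when the generator and scatter matrix are known. Normality is the only exception: under the standard normal generator, the same procedure attains the slower minimax rate $(p/n)^{1/(4k)}$.

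When $p\ge2k-1$, the slower rate is also minimax over all generators of bounded scale. Some dimension condition is necessary, because for $p=k=2$ that minimax rate is exactly $n^{-1/12}$. For normal and smooth non-normal generators, the procedure also selects the number of clusters at the optimal order of separation. The guarantees are statistical, and no efficient algorithm is claimed.

## 1 Introduction

Clusters in customer and patient data often overlap, differ greatly in size, and have correlated, non-normal variation. Teng, Fan, Chiang, Huang, and Lim (2026) describe such data by a semiparametric clusterwise elliptical distribution (SCED), in which the clusters share an unknown scatter matrix and an unspecified generator. Their theory restricts each subject's parameter to a neighborhood of its true center. As they point out, this condition cannot be imposed in practice. Their simulations deteriorate under strong imbalance and overlap, and they leave growing dimension for future work.

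This article asks what can be learned under the SCED from the data alone, however much the clusters overlap and however unbalanced they are. In particular, it asks how much accuracy is lost by not knowing the generator and the scatter matrix.

Two strands of the literature bear on this question. The first gives uniform rates when the component family is known. Heinrich and Kahn (2018) obtained the rate $n^{-1/(4k-2)}$ for univariate mixtures. For multivariate normal mixtures with known covariance, Doss, Wu, Yang, and Zhou (2023) obtained $(p/n)^{1/4}+n^{-1/(4k-2)}$, and Gassiat and Naulet (2026) determined the separation needed to select the number of clusters. An unknown common covariance is costly. The rate becomes $n^{-1/(4k)}$ on the line (Wu and Yang, 2020, building on Lindsay, 1989) and $(p/n)^{1/(4k)}$ in general (Bui, 2026).

The second strand leaves the component distribution unspecified. Bordes, Mottelet, and Vandekerkhove (2006), Hunter, Wang, and Hettmansperger (2007), and Butucea and Vandekerkhove (2014) study univariate mixtures of an unknown symmetric distribution. Identifiability fails at some parameter values in that model, so uniform estimation is impossible. Feng and Zhuang (2026) study high-dimensional elliptical clustering under sparsity. To our knowledge, no minimax rate without separation has been available when both the generator and the scatter matrix are unknown.

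Since the SCED contains the normal model, one might expect its other members to be at least as hard. We show that the heavy cost of an unknown scatter matrix is peculiar to normality. With bounded centers and scatter eigenvalues, and $2\le p\le n$, our procedure attains the following rates.

| Generator (scatter matrix unknown) | Wasserstein rate | Matching lower bound |
|---|---|---|
| Any fixed non-normal generator | $(p/n)^{1/4}+n^{-1/(4k-2)}$ | For smooth generators, even with generator and scatter known |
| Standard normal | $(p/n)^{1/(4k)}$ | Yes |
| All generators of bounded scale, $p\ge2k-1$ | $(p/n)^{1/(4k)}$ | Yes |
| All generators of bounded scale, $p=k=2$ | $n^{-1/12}$ | Yes |

In the last two rows, $k$ is the upper bound supplied to the procedure. The rate in the second row is that of Bui (2026). We rederive it to show that a single procedure adapts to both regimes. The other three rows, and the corresponding results on the scatter matrix and cluster selection, are our contributions.

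The main tool is a dimension-free stability theorem. Differentiating a characteristic function along the level ellipses of a competing scatter matrix removes the competing generator. Suppose that two scatter shapes differ by much more than the two distributions do. A limiting argument then expresses the logarithmic derivative of the noise characteristic function as a ratio of exponential polynomials. Restriction to two complex lines shows that this ratio is a polynomial, and Marcinkiewicz's theorem forces normality.

Section 2 describes the model, Section 3 the procedure, and Section 4 its properties. Section 5 lists open questions. All proofs are in the Appendix.

## 2 Clusterwise Elliptical Distributions and Their Mixing Distributions

Under the SCED, an observation in $\mathbb R^p$, $p\ge2$, has the form
$$X=M+\Sigma^{1/2}U,\qquad M\sim G,\tag{2.1}$$
where $U$ is spherically distributed and independent of $M$. The mixing distribution $G$ puts masses $\omega_c>0$ on distinct centers $\mu_c$, $c=1,\dots,k(G)$.

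Let $F$ be the law of the first coordinate of $U$, and let $\varphi$ be its characteristic function. Then $\mathrm E e^{it^\top U}=\varphi(\|t\|)$. We call $F$ the *generator*. It determines the usual density generator when a density exists, and it is unchanged by projection. A generator is *normal* if it equals $N(0,s^2)$ for some $s\ge0$.

Fix an integer $\bar k\ge2$ and a number $R\ge2$. Let $\mathcal M_p$ be the set of all triples $(G,\Sigma,F)$ in dimension $p$ with
$$k(G)\le\bar k,\qquad \max_c\|\mu_c\|\le R,\qquad R^{-1}I_p\preceq\Sigma\preceq RI_p.\tag{2.2}$$
Write $P$ for the law of $X$, and $BG$ for the image of $G$ under a linear map $B$. If $B$ is an $m\times p$ matrix with orthonormal rows, then $BX$ has the triple $(BG,B\Sigma B^\top,F)\in\mathcal M_m$.

Centers may nearly coincide and weights may nearly vanish, so we measure the error in $G$ by the Wasserstein distance $W_1$. The scatter matrix is determined only up to a scalar, and we measure its error by the pseudometric
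$$d_{\rm sh}(\Sigma,\Sigma')=\log\frac{\lambda_{\max}(\Sigma^{-1}\Sigma')}{\lambda_{\min}(\Sigma^{-1}\Sigma')}.$$
Distributions are compared through
$$d(P,P')=\sup\{|P(H)-P'(H)|:H\text{ a closed halfspace}\}.$$
This distance does not increase under linear maps. Throughout, a prime marks a second object, and $f^{(j)}$ denotes a $j$th derivative.

## 3 Estimation and Cluster Selection

Let $X_1,\dots,X_n$ be independent copies of $X$, and fix $\alpha\in(0,1)$. Form two disjoint subsamples of size $\lfloor n/2\rfloor\ge1$, and put
$$\tau_m=C_0\sqrt{\{m+\log(1/\alpha)\}/n}.$$
Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. The VC and bounded-differences inequalities (Devroye and Lugosi, 2001, Chapters 2–4) therefore give an absolute constant $C_0$ such that the empirical law $\mathbb Q$ of $\lfloor n/2\rfloor$ draws from any law $Q$ on $\mathbb R^m$ satisfies
$$\Pr\{d(\mathbb Q,Q)>\tau_m\}\le\alpha/2.\tag{3.1}$$

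Both phases use the same minimum-distance rule (cf. Donoho and Liu, 1988). Given a subsample in $\mathbb R^m$, call a triple in $\mathcal M_m$ *admissible* if its law is within $\tau_m$ of the empirical law.

- If some admissible triple has $F=N(0,1)$, return such a triple with the fewest centers.
- Otherwise, return an admissible triple with the fewest centers.
- If no triple is admissible, return a fixed default.

Ties may be broken by any universally measurable rule. Such a rule exists by the Jankov–von Neumann selection theorem.

### 3.1 First-Phase: Scatter and Subspace Estimation

Apply the rule to the first subsample, and denote the result by $(\widetilde G,\widehat\Sigma,\widetilde F)$. Let $m=\min(p,2\bar k)$. Choose an $m\times p$ matrix $B$ with orthonormal rows whose row space $V$ contains the centers of $\widetilde G$.

### 3.2 Second-Phase: Refitting in the Subspace

Apply the rule to the projections $BX_i$ of the second subsample. If $\check G$ is the fitted mixing distribution on $\mathbb R^m$, set $\widehat G=B^\top\check G$. Projecting and refitting follows Doss et al. (2023). They obtain the subspace from principal components, which are unavailable here because $\Sigma$ is unknown and second moments may not exist.

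### 3.3 Selecting the Number of Clusters

The selected number of clusters is $\hat k=k(\widehat G)$. The only inputs to the procedure, besides the data, are $\bar k$, $R$, and $\alpha$.

## 4 Finite-Sample Properties

All triples satisfy (2.2). The following assumptions on the generator are alternatives, and each statement specifies the one it uses.

- **A1.** $F\in\mathcal F$, where $\mathcal F$ is a weakly compact set of symmetric laws with no normal member.
- **A2.** $F=N(0,1)$.
- **A3.** $F([-R,R])\ge3/4$.
- **A4.** $U=S^{1/2}Z+U_0$, where $S$, $Z$, and $U_0$ are independent, $Z\sim N(0,I_p)$, $U_0$ is spherical and possibly zero, and $S>0$ satisfies $\mathrm Ee^{a/S}<\infty$ for some $a>0$.

Every non-normal generator satisfies A1 with $\mathcal F=\{F\}$. Assumption A3 only bounds the scale of the noise. Assumption A4 is used only for lower bounds. It covers normal, contaminated normal, and all multivariate $t$ distributions, including the Cauchy.

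The positive constants $C$ and $c$ depend only on $\bar k$, $R$, and, where they occur, $\alpha$, $\mathcal F$, and the law of $S$. They never depend on $n$ or $p$.

### 4.1 Stability of the Parameters

**Theorem 1.** *Let $(G,\Sigma,F)$ and $(G',\Sigma',F')$ belong to $\mathcal M_p$, and let $\delta=d(P,P')$.*

*(a) If $F$ satisfies A1, then*
$$d_{\rm sh}(\Sigma,\Sigma')\le C\delta\quad\text{and}\quad W_1(G,G')\le C\delta^{1/\{k(G)+k(G')-1\}}.$$
*If also $p>2\bar k$, then the linear span $V'$ of the centers of $G'$ satisfies $\int\operatorname{dist}(x,V')^2\,dG(x)\le C\delta$.*

*(b) If $F$ satisfies A3 and $p\ge2\bar k-1$, or if both generators satisfy A2, then*
$$W_1(G,G')\le C\delta^{1/[2\max\{k(G),k(G')\}]}.$$

*(c) If $F$ satisfies A3 and $p=\bar k=2$, then $W_1(G,G')\le C\delta^{1/6}$.*

*Proof.* See Appendix A.2. ∎

Except in the second case of (b), the competing generator $F'$ is arbitrary.

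### 4.2 Rates of the Two-Phase Estimator

**Theorem 2.** *Let $2\le k\le\bar k$ and $k(G)\le k$. With probability at least $1-\alpha$, the following hold.*

*(a) Under A1,*
$$W_1(\widehat G,G)\le C\{(p/n)^{1/4}+n^{-1/(4k-2)}\}\quad\text{and}\quad d_{\rm sh}(\widehat\Sigma,\Sigma)\le C(p/n)^{1/2}.$$

*(b) Under A2, $W_1(\widehat G,G)\le C(p/n)^{1/(4k)}$.*

*(c) Under A3 with $p\ge2\bar k-1$, $W_1(\widehat G,G)\le C(p/n)^{1/(4\bar k)}$.*

*(d) Under A3 with $p=\bar k=2$, $W_1(\widehat G,G)\le Cn^{-1/12}$.*

*Proof.* See Appendix A.3. ∎

In (a) and (b), the exponent adapts to $k$, which the procedure does not know.

### 4.3 Selection of the Number of Clusters

Define $\operatorname{sep}(G)=(\min_c\omega_c)\min_{c\ne c'}\|\mu_c-\mu_{c'}\|$, with $\operatorname{sep}(G)=1$ when $k(G)=1$.

**Theorem 3.** *Let $2\le k\le\bar k$ and $k(G)\le k$. There is a constant $C$ such that $\Pr\{\hat k=k(G)\}\ge1-\alpha$ in each of the following cases:*

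*(a) A1 holds and $\operatorname{sep}(G)\ge C\{(p/n)^{1/4}+n^{-1/(4k-4)}\}$;*

*(b) A2 holds and $\operatorname{sep}(G)\ge C(p/n)^{1/(4k)}$.*

*Proof.* See Appendix A.3. ∎

### 4.4 Optimality

Say that an error is *unavoidable* on a class of triples if every procedure commits it with probability at least $1/4$ under some member of the class.

**Theorem 4.** *Let $2\le k\le\bar k$ and $2\le p\le n$, and consider triples with $k(G)\le k$.*

*(a) Fix $\Sigma=I_p$ and a generator satisfying A4. A $W_1$ error of at least $c\{(p/n)^{1/4}+n^{-1/(4k-2)}\}$ is unavoidable. Selecting a wrong number of clusters is unavoidable on the subclass with $\operatorname{sep}(G)\ge c\{(p/n)^{1/4}+n^{-1/(4k-4)}\}$.*

*(b) Under A2 with $\Sigma$ unknown, both statements in (a) hold with the bound $c(p/n)^{1/(4k)}$. A $d_{\rm sh}$ error of at least $c(p/n)^{1/(2k)}$ is also unavoidable.*

*(c) If $p=k=2$, a $W_1$ error of at least $cn^{-1/12}$ is unavoidable on the class of triples satisfying A3.*

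*Proof.* See Appendix A.4. ∎

**Remark 1.** Theorems 2(a) and 4(b) characterize normality among nondegenerate generators, since (b) extends to $N(0,s^2)$, $s>0$, by scaling. The scatter shape can be estimated at the rate $(p/n)^{1/2}$, uniformly over $(G,\Sigma)$, if and only if the generator is not normal. The same equivalence holds for estimating $G$ at the rate $(p/n)^{1/4}+n^{-1/(4k-2)}$.

**Remark 2.** Since A2 implies A3, Theorem 4(b) with $k=\bar k$ shows that Theorem 2(c) is sharp. Thus, for $p\ge2k-1$, the whole semiparametric model is no harder than its normal submodel. All four simulation settings $(p,k)$ of Teng et al. (2026) satisfy this inequality. For two clusters, the uniform rate is now determined in every dimension $2\le p\le n$: it is $n^{-1/12}$ for $p=2$ and $(p/n)^{1/8}$ for $p\ge3$.

## 5 Concluding Remarks and Future Challenges

For a fixed smooth non-normal generator, ignorance of the generator and scatter matrix does not change the minimax rate for the mixing distribution, nor the order of separation needed for cluster selection. This holds without localization or moment conditions, and it allows $p$ to grow with $n$.

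Several questions remain open:

- We have not determined the rate uniformly over A3 when $k\ge3$ and $2\le p<2k-1$, although Theorem 2(a) and (b) apply in that range.
- The constants come partly from compactness and are not explicit, so a growing number of clusters is not covered.
- Nonsmooth generators may permit rates faster than those in Theorem 2(a).
- The dependence of Theorem 3 on the smallest weight has not been optimized.
- The procedure requires a global search, and we offer neither an efficient implementation nor numerical results.

## Appendix

### A.1 Technical Lemmas

Lemma A.1 is the slicing argument of Doss et al. (2023). Lemma A.2(i) and (ii) adapt the interpolation method of Wu and Yang (2020). Complex moments of planar mixing distributions also appear, for a known kernel, in Hundrieser et al. (2025).

**Lemma A.1.** *If $k(G),k(G')\le\bar k$, there is a unit vector $u$ with $W_1(G,G')\le CW_1(u^\top G,u^\top G')$.*

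*Proof.* Draw $u$ uniformly from the unit sphere of a nonzero subspace of dimension at most $2\bar k$ that contains all the centers. For small $c$, a union bound shows that, with positive probability, $|u^\top(x-y)|\ge c\|x-y\|$ for every pair of centers. For such a $u$, each coupling of the projections lifts to a coupling of $G$ and $G'$ whose cost is at most $1/c$ times as large. ∎

**Lemma A.2.** *Let $\nu,\nu'$ be probability measures on a fixed bounded disc in $\mathbb C$, and let $\epsilon\ge0$. The constants below depend on the disc and the number of atoms.*

*(i) If their supports together contain at most $N$ points, $N\ge2$, and $|\int z^j\,d(\nu-\nu')|\le\epsilon$ for $j<N$, then $W_1(\nu,\nu')\le C\epsilon^{1/(N-1)}$.*

*(ii) If each has at most $k$ atoms, all real, and their cumulants of orders $1,3,4,\dots,2k$ differ by at most $\epsilon$, then $W_1(\nu,\nu')\le C\epsilon^{1/(2k)}$.*

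*(iii) If each has at most two atoms, all real, and their cumulants of orders $1,3,5,6$ differ by at most $\epsilon$, then $W_1(\nu,\nu')\le C\epsilon^{1/6}$.*

*Proof.* We may assume $0<\epsilon\le1$. In (i) and (ii), let $f$ be a real 1-Lipschitz function.

(i) Put $\rho=\epsilon^{1/(N-1)}$. Join support points that are within $\rho$ of each other, and call the connected components groups. On each group, replace $f$ by its value at one representative. The resulting function $\tilde f$ satisfies $|f-\tilde f|\le N\rho$ and is $(2N+1)$-Lipschitz on the support points.

Every divided difference of $\tilde f$ of order $j\ge1$ is bounded by $C\rho^{1-j}$. Indeed, it vanishes if its nodes lie in one group. Otherwise, apply the divided-difference recursion to two nodes from different groups and use induction on $j$. Newton's interpolation formula now gives $|\int\tilde f\,d(\nu-\nu')|\le C\rho^{2-N}\epsilon=C\rho$.

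(ii) By symmetry, assume $\sigma^2=\operatorname{var}\nu-\operatorname{var}\nu'\ge0$. The first $2k$ moments of $\mu=\nu'*N(0,\sigma^2)$ are within $C\epsilon$ of those of $\nu$. Let $\pi$ be a monic polynomial of degree $k$ whose set of roots is the support of $\nu$. The leading Hermite coefficient of $z\mapsto\pi(x+\sigma z)$ is $\sigma^k$, so
$$k!\,\sigma^{2k}\le\int\pi^2\,d\mu\le C\epsilon.$$

Put $\rho=\epsilon^{1/(2k)}$. Mollify $f$ to obtain $f_\rho$ with $|f-f_\rho|\le\rho$ and $|f_\rho^{(j)}|\le C\rho^{1-j}$ for $1\le j\le2k$. Let $H$ be the Hermite interpolant of $f_\rho$ at the $2k$ roots of $\pi^2$. Then $|f_\rho-H|\le C\rho^{1-2k}\pi^2$ on $\mathbb R$, and the nonconstant Newton coefficients of $H$ are bounded by $C\rho^{2-2k}$. Hence
$$\Big|\int f\,d(\mu-\nu)\Big|\le2\rho+C\rho^{1-2k}\epsilon+C\rho^{2-2k}\epsilon\le C\rho.$$
Finally, $W_1(\mu,\nu')\le\sigma\le C\rho$.

(iii) Center both laws, at a cost of at most $\epsilon$. A centered two-point law with variance $v$ is supported by the roots of $x^2-sx-v$ for some $s$. For a point mass, take $s=v=0$. With $y=s^2-8v$, the cumulants satisfy
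$$a:=\kappa_3=sv,\qquad\kappa_5=ay,\qquad b:=\kappa_6+22\kappa_3^2=16v^3+s^4v.$$
Let $\Delta=\max(|a-a'|,|ay-a'y'|,|b-b'|)\le C\epsilon$. It suffices to prove $W_1^6\le C\Delta$.

Dilation by $\lambda\ge1$ multiplies $W_1^6$ by $\lambda^6$ and $\Delta$ by at most $\lambda^6$. We may therefore assume $1\le\max(|s|,|s'|,\sqrt v,\sqrt{v'})\le C$. Suppose that $\Delta/W_1^6\to0$ along a sequence on which the parameters converge and $|s|\ge|s'|$. A bound $|v-v'|\le C\Delta$ would be a contradiction, since (i) with $N=4$ would then give $W_1^3\le C\Delta$.

The map $(s,v)\mapsto(a,ay,b)$ is injective on $\{v>0\}$. For $a\ne0$, the quantity $y=s^2-8|a|/|s|$ increases strictly with $|s|$, and for $a=0$ we have $b=16v^3$. The map is also an immersion there. The Jacobian of $(a,ay)$ is $-2sv(s^2+4v)$, and that of $(a,b)$ at $s=0$ is $48v^3$. Moreover, $b>0$ exactly when $v>0$. If either limiting variance is positive, the two limits therefore coincide and $|v-v'|\le C\Delta$.

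It remains to treat $v,v'\to0$. Then $|s|\ge1$ eventually, and
$$v|y-y'|\le|a||y-y'|\le C\Delta.$$
After passing to a subsequence, one of three cases holds.

- If $s'\to0$, then $|y-y'|\ge1/2$ eventually. Thus $v\le C\Delta$ and $16v'^3\le b'\le C\Delta$, which gives $W_1\le\sqrt v+\sqrt{v'}\le C\Delta^{1/6}$.
- If $|s'|\ge c$ and $ss'<0$, then $|a|+|a'|\le\Delta$, so $v+v'\le C\Delta$.
- If $|s'|\ge c$ and $ss'>0$, then $|s-s'|\le|y-y'|+8|v-v'|$. Hence $c|v-v'|\le v|s-s'|+\Delta\le C\Delta+8v|v-v'|$, and eventually $|v-v'|\le C\Delta$.

Each case gives a contradiction. ∎

Let $\mathcal E_N$ be the set of functions $\sum_{j=1}^N\pi_j(t)e^{ix_j^\top t}$ on $\mathbb C^2$, where the $\pi_j$ are complex polynomials of degree at most $N$ and the $x_j\in\mathbb R^2$ have norm at most $N$. A member of some $\mathcal E_N$ is an *exponential polynomial*. Write $\|f\|_*$ for the supremum of $|f|$ on the unit ball of $\mathbb C^2$.

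**Lemma A.3.** *Let $\Omega\subset\mathbb R^2$ be nonempty, bounded, and open.*

*(i) Every sequence in $\mathcal E_N$ that is bounded in $L^2(\Omega)$ has a subsequence converging locally uniformly on $\mathbb C^2$ to an exponential polynomial.*

*(ii) Let $\Phi\ge1/4$ be continuous on $\Omega$, and let $f\in\mathcal E_N$. If $|\int f\Phi\chi|\le\epsilon\|\chi\|_{C^3}$ for all $\chi\in C_c^\infty(\Omega)$, then $\|f\|_*\le C_{N,\Omega}\,\epsilon$.*

*Proof.* (i) Each $f\in\mathcal E_N$ solves $\prod_j(\partial_l-ix_{jl})^{N+1}f=0$ for $l=1,2$. With $J=N(N+1)$, this gives
$$f(t)=\sum_{a,b<J}\partial_1^a\partial_2^bf(0)\,y_a(t_1)\tilde y_b(t_2),$$
where $y_a$ and $\tilde y_b$ are the fundamental solutions of the two ordinary differential equations. These solutions depend continuously on the $x_j$, locally uniformly on $\mathbb C$.

Let $m(f)$ be the largest modulus of the $J^2$ derivatives in this sum. A sequence with bounded $m(f)$ has a subsequence of the required kind. If $m(f)\to\infty$ along a sequence bounded in $L^2(\Omega)$, then $f/m(f)$ has a nonzero entire subsequential limit that vanishes on $\Omega$. This is impossible.

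(ii) Take a disc $\Omega_0$ with closure in $\Omega$. By (i) and homogeneity, both $\|f\|_*$ and $\|f\|_{C^3(\Omega)}$ are at most $C\|f\|_{L^2(\Omega_0)}$. Use $\chi=\bar f\chi_0$, where $\chi_0\ge0$ is a fixed cutoff equal to one on $\Omega_0$. Then $\frac14\|f\|^2_{L^2(\Omega_0)}\le C\epsilon\|f\|_{L^2(\Omega_0)}$. ∎

From now on, $q(t)=t_1^2+t_2^2$.

**Lemma A.4.** *Let $h$ be the characteristic function of a finitely supported law on $\mathbb R^2$, and let $K$ be an exponential polynomial. If $K=h\,t_1t_2\sum_{l\ge0}\beta_lq^l$ near the origin of $\mathbb C^2$, then only finitely many $\beta_l$ are nonzero.*

*Proof.* Write $K=\sum_j\pi_je^{ix_j^\top t}$ and $h=\sum_jw_je^{ix_j^\top t}$ over a common list of distinct points. Some $w_j$ may be zero.

The function $\sum_j(\pi_j-w_j\beta_0t_1t_2)e^{ix_j^\top t}$ vanishes on the lines $t=(s,\pm is)$. On either line, the frequencies $x_{j1}\pm ix_{j2}$ are distinct, because the $x_j$ are real and distinct. Exponentials with distinct frequencies are linearly independent over the polynomials. Hence each $\pi_j-w_j\beta_0t_1t_2$ vanishes on both lines and is divisible by $q$.

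Dividing by $q$ gives an identity of the original form, with $\beta_{l+1}$ in place of $\beta_l$. By induction, $q^r$ divides $\pi_j-w_jt_1t_2\sum_{l<r}\beta_lq^l$ for every $r$. Therefore $\pi_j=w_jt_1t_2\sum_l\beta_lq^l$ as a power series. Choosing $j$ with $w_j>0$ proves the claim. ∎

We also use Marcinkiewicz's theorem in its local form. If a characteristic function equals the exponential of a polynomial near zero, then the law is normal, possibly degenerate (Lukacs, 1970, Sections 7.1 and 7.3).

### A.2 Proof of Theorem 1

**Step 1: an identity in every plane.** Fix a two-dimensional subspace of $\mathbb R^p$. Whitening and rotating gives a $2\times p$ matrix $A$ with this row space such that
$$A\Sigma A^\top=I_2,\qquad A\Sigma'A^\top\propto\operatorname{diag}(1+\eta,1-\eta),\qquad0\le\eta\le1-R^{-4}.$$
The singular values of $A$ lie in $[R^{-1/2},R^{1/2}]$.

Let $g$ and $g'$ be the characteristic functions of $AG$ and $AG'$. Those of $AX$ and $AX'$ are $g\Phi$ and $g'\Phi'$. Here $\Phi(t)=\varphi(\|t\|)$, and $\Phi'$ is a continuous function of $q'(t)=(1+\eta)t_1^2+(1-\eta)t_2^2$. On a complex ball of fixed radius we have $|g-1|,|g'-1|\le1/2$, so $L=\log g-\log g'$ is holomorphic there.

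Under each of A1–A3, there is a fixed $r_0>0$ with $\varphi\ge1/4$ on $[0,r_0]$. Under A1, this follows from tightness. Under A3, and hence under A2, take $r_0=1/(2R)$ and use $\varphi\ge\frac34\cos\frac12-\frac14$. We apply Lemma A.3(ii) on the annulus $\{r_0/2<\|t\|<r_0\}$.

For a Schwartz distribution $T$ on $\mathbb R^2\setminus\{0\}$, write $T=O_w(\epsilon)$ if
$$|\langle T,\chi\rangle|\le C_\Omega\,\epsilon\|\chi\|_{C^3}\quad\text{for all }\chi\in C_c^\infty(\Omega)$$
on every annulus $\Omega=\{r_1<\|t\|<r_2\}$ with $0<r_1<r_2<\infty$. Rotations preserve this relation. So does multiplication by smooth functions whose derivatives through order three have uniform local bounds.

Put $D=g\Phi-g'\Phi'$ and $e_\theta=(\cos\theta,\sin\theta)^\top$. For $\chi$ as above,
$$\int\chi(t)e^{it^\top x}dt=\int_0^{2\pi}\psi_\theta(e_\theta^\top x)\,d\theta,\qquad\psi_\theta(y)=\int_0^\infty\chi(re_\theta)e^{iry}r\,dr.$$
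Two integrations by parts give $|\psi_\theta^{(1)}(y)|\le C_\Omega\|\chi\|_{C^2}/(1+y^2)$. The distribution functions of $e_\theta^\top AX$ and $e_\theta^\top AX'$ differ by at most $\delta$. A further integration by parts therefore yields
$$|\langle D,\chi\rangle|\le C_\Omega\,\delta\|\chi\|_{C^2}.\tag{A.1}$$

Define
$$Y=(1-\eta)t_2\partial_1-(1+\eta)t_1\partial_2,\qquad K=g'Yg-gYg',\qquad\Psi=\|t\|^{-2}t^\top\nabla\Phi.$$
The flow of $Y$ preserves $q'$, so $Y\Phi'=0$ in the sense of distributions. The distribution $\Psi$ is rotation invariant, and $\Psi=O_w(1)$ because $|\Phi|\le1$. Since $\Phi$ is radial, $\nabla\Phi=t\Psi$, and thus $Y\Phi=-2\eta t_1t_2\Psi$. Expanding $g'YD-DYg'$ and using (A.1), we obtain
$$K\Phi-2\eta\,t_1t_2\,gg'\Psi=O_w(\delta).\tag{A.2}$$
The competing generator does not appear in (A.2). Also, $K\in\mathcal E_N$ for an $N$ depending only on $\bar k$ and $R$. Lemma A.3(ii) gives
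$$\|K\|_*\le C(\delta+\eta).\tag{A.3}$$

**Step 2: under A1, $\eta\le C\delta$.** Suppose not. Then there is a sequence of dimensions, triples, and planes with $\eta>0$ and $\delta/\eta\to0$. By (A.3), Lemma A.3(i), and compactness, we may pass to a subsequence along which:

- $K/\eta$ converges locally uniformly to an exponential polynomial $K_\infty$;
- $gg'$ converges locally uniformly to the characteristic function $h$ of a finitely supported law;
- $F$ converges weakly to some $F_\infty\in\mathcal F$.

The first two limits also hold for derivatives. The third gives $\Phi\to\Phi_\infty$ locally uniformly, and hence convergence of $\Psi$ as a distribution. Dividing (A.2) by $\eta$ and passing to the limit gives
$$K_\infty\Phi_\infty=2t_1t_2\,h\,\Psi_\infty\quad\text{on }\mathbb R^2\setminus\{0\}.$$

Work in a small punctured disc on which $h\ne0$ and $\Phi_\infty>0$. The last identity shows that $\Psi_\infty$ is a continuous function off the axes. By rotation invariance, it is continuous on the whole punctured disc. Hence $\varphi_\infty$ is continuously differentiable for small $r>0$, and
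$$(K_\infty/h)(re_\theta)=r\,(\log\varphi_\infty)^{(1)}(r)\sin2\theta.$$

The function $K_\infty/h$ is holomorphic at the origin, so its homogeneous Taylor term of degree $j$ is a multiple of $r^j\sin2\theta$. A nonzero multiple is a polynomial only when $j\ge2$ is even. Thus $K_\infty=h\,t_1t_2\sum_l\beta_lq^l$, and Lemma A.4 shows that this sum is finite.

It follows that $\log\varphi_\infty$ is an even polynomial near zero. By Marcinkiewicz's theorem, $F_\infty$ is normal. This contradicts A1.

**Step 3: proof of (a).** Take the plane spanned by eigenvectors of $\Sigma^{-1}\Sigma'$ for its two extreme eigenvalues. By Step 2,
$$d_{\rm sh}(\Sigma,\Sigma')=\log\frac{1+\eta}{1-\eta}\le C\delta.$$

Now take any plane, and put $Y_0=t_2\partial_1-t_1\partial_2$. Since $K=gg'YL$, (A.3) and Step 2 give $Y_0L=O(\delta)$ on a fixed complex ball. On the line $t=(s,is)$, the operator $Y_0$ equals $is\,d/ds$. Because $L(0)=0$, it follows that $L(s,is)=O(\delta)$ on a fixed disc. The same bound then holds for $(g-g')(s,is)$. With $z(x)=(Ax)_1+i(Ax)_2$, Cauchy's estimates give
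$$\Big|\int z(x)^j\,d(G-G')(x)\Big|\le C\delta,\qquad j\le2\bar k.\tag{A.4}$$

Choose a plane containing the vector $u$ of Lemma A.1. Then $u=A^\top t_0$ with $\|t_0\|\le R^{1/2}$, so $W_1(G,G')\le CW_1(AG,AG')$. Lemma A.2(i), with $N=k(G)+k(G')$, proves the bound on $W_1$.

If $p>2\bar k$, let $V''$ be the span of all the centers of $G$ and $G'$, and choose a unit vector $v\perp V''$. For a unit vector $w\in V''$ orthogonal to $V'$, use the plane spanned by $w$ and $v$. At every center $x$, we have $z(x)=(w^\top x)z(w)$, where $|z(w)|\ge R^{-1/2}$. This quantity vanishes at the centers of $G'$. Thus (A.4) with $j=2$ gives $\int(w^\top x)^2dG\le C\delta$. Summing over an orthonormal basis of $V''\cap V'^\perp$, which has at most $\bar k$ elements, proves the last assertion.

**Step 4: removing the true generator.** This step uses only the bound $\varphi\ge1/4$ on $[0,r_0]$. Put $Q=2t_1t_2gg'$. For a rotation $O$, write $f^O=f\circ O$. Multiply (A.2) by $Q^O$, multiply its rotated version by $Q$, and subtract. The terms containing $\Psi$ cancel, leaving
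$$(KQ^O-K^OQ)\Phi=O_w(\delta).$$
By Lemma A.3(ii), $\|KQ^O-K^OQ\|_*\le C\delta$, uniformly in $O$.

Divide by $gg'(gg')^O$ on a small complex ball, and let $L_j$ be the homogeneous Taylor term of $L$ of degree $j$. The operator $Y$ preserves degree. Cauchy's estimate for the term of degree $j+2$ therefore gives
$$|YL_j(t)\,s_1s_2-YL_j(s)\,t_1t_2|\le C\delta$$
for all real unit vectors $s,t$ and all $j\le\max(2\bar k,6)$. Taking $s=e_{\pi/4}$, we obtain numbers $\gamma_j$ such that
$$YL_j(e_\theta)=\gamma_j\sin2\theta+O(\delta)\quad\text{uniformly in }\theta.\tag{A.5}$$

**Step 5: proof of (b).** Suppose that A3 holds and $p\ge2\bar k-1$. The differences between centers of $G$, together with those between centers of $G'$, span at most $2\bar k-2$ dimensions. Choose a unit vector $v$ orthogonal to all these differences. Take a plane containing $v$ and the vector $u$ of Lemma A.1.

Then $AG$ and $AG'$ are supported on parallel lines. Consequently, each $L_j$ has the form $\lambda_j(b^\top t)^j$, with $\lambda_j\in\mathbb C$ and a real unit vector $b$. For $j=1$, a different $b$ may be needed. We have
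$$YL_j=j\lambda_j(b^\top t)^{j-1}(\tilde b^\top t),\qquad\tilde b=\big(-(1+\eta)b_2,\,(1-\eta)b_1\big)^\top,\qquad\|\tilde b\|\ge R^{-4}.$$
The Fourier coefficient of $YL_j(e_\theta)$ at frequency $j$ has modulus $j2^{-j}|\lambda_j|\,\|\tilde b\|$. For $j\ne2$, the corresponding coefficient of $\sin2\theta$ is zero. Thus (A.5) gives $|\lambda_j|\le C\delta$ for $j\ne2$, $j\le2\bar k$.

With $u=A^\top t_0$, the number $j!\,i^{-j}L_j(t_0)$ is the difference between the $j$th cumulants of $u^\top G$ and $u^\top G'$. Lemmas A.1 and A.2(ii) give the stated bound.

Suppose instead that both generators are standard normal. Let $Z\sim N(0,1)$ be independent of $X$ and $X'$. The vectors $(u^\top X,Z)$ and $(u^\top X',Z)$ have triples in $\mathcal M_2$, with all centers on the first axis. By conditioning on $Z$, their halfspace distance is at most $\delta$. The preceding planar argument applies to them and gives the same bound.

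**Step 6: proof of (c).** For odd $j$, compare (A.5) at $\theta$ and at $\theta+\pi$ to obtain $YL_j=O(\delta)$. A homogeneous polynomial annihilated by $Y$ is constant on the level ellipses of $q'$, so it is a multiple of a power of $q'$. Hence $Y$ is injective on forms of odd degree. By compactness in $\eta$, we conclude that $L_1$, $L_3$, and $L_5$ are $O(\delta)$.

We claim that $L_6=O(\delta)$ as well. Each mixing distribution lies on a line, so $\partial_v\partial_{v'}L_6=0$ for some real unit vectors $v,v'$. If the claim fails, normalizing $L_6$ and passing to a limit produces a nonzero real sextic form $f$, a value $\eta\in[0,1)$, a number $\gamma$, and unit vectors $v,v'$ with
$$\partial_v\partial_{v'}f=0,\qquad Yf=\gamma\,t_1t_2q^2.$$

By the first equation, $f$ equals $a\ell^6+b\ell'^6$ or $\ell^5\ell'$ for real linear forms $\ell,\ell'$. In particular, $f$ has no repeated nonreal linear factor. If $\eta=0$, the second equation places $f$ in the span of $q^3$ and $q^2(t_1^2-t_2^2)$, which is therefore impossible. If $\eta>0$, it gives $f=\beta q^3+\beta'q'^3$, and $\beta\beta'\ne0$ for the same reason.

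Let $q(\cdot,\cdot)$ be the bilinear form of $q$. Then
$$\partial_v\partial_{v'}q^3=6qr,\qquad r(t)=q(v,v')q(t)+4q(v,t)q(v',t),$$
and $r\ne0$ because $q$ is irreducible over $\mathbb R$. Define $r'$ from $q'$ in the same way. Since $q$ and $q'$ are coprime, the identity $\beta qr+\beta'q'r'=0$ forces $r\propto q'$ and $r'\propto q$.

Let $\xi$ and $\xi'$ be the absolute cosines of the angle between $v$ and $v'$, measured by $q$ and $q'$ respectively. Evaluating the definite form $r$ on $v$ and $v'$ gives $\xi>0$ and
$$\xi'=\frac{2+3\xi^2}{5\xi}\ge\xi,$$
with equality only if $\xi=1$. By symmetry, $\xi\ge\xi'$. Therefore $v$ and $v'$ are parallel.

In $q$-orthonormal coordinates with first axis $v$, we then have $q'\propto5t_1^2+t_2^2$ and $r'\propto25t_1^2+t_2^2$. This contradicts $r'\propto q$ and proves the claim. Lemmas A.1 and A.2(iii) now give (c). ∎

### A.3 Proofs of Theorems 2 and 3

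We first show that, under A1, there is a constant $c_0>0$ such that
$$d(P,P')\ge c_0\quad\text{whenever }F'=N(0,1).\tag{A.6}$$
Otherwise, $d(P,P')\to0$ along a sequence, and Theorem 1(a) gives $W_1(G,G')\to0$. Take first coordinates and pass to a convergent subsequence. We obtain $h(r)\varphi_\infty(sr)=h(r)e^{-s'^2r^2/2}$, where $s,s'>0$, $h$ is a nonzero entire function, and $F_\infty\in\mathcal F$. Then $F_\infty$ is normal, a contradiction.

Apply (3.1) to the first subsample and, conditionally on $B$, to the projected second subsample. With probability at least $1-\alpha$, the true triple is admissible in the first phase and its projection is admissible in the second. We work on this event. The two fitted laws are then within $2\tau_p\le C(p/n)^{1/2}$ and $2\tau_m\le Cn^{-1/2}$ of their targets. Moreover,
$$W_1(\widehat G,G)\le\int\operatorname{dist}(x,V)\,dG(x)+W_1(\check G,BG).\tag{A.7}$$

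*Theorem 2(a).* The scatter bound follows from Theorem 1(a). The first term in (A.7) is zero if $p\le2\bar k$. Otherwise, it is at most $C(p/n)^{1/4}$ by the last assertion of Theorem 1(a) and the Cauchy–Schwarz inequality.

If $2\tau_m\ge c_0$, then $n$ is bounded, and the result follows from $W_1\le2R$. If $2\tau_m<c_0$, then (A.6) excludes standard normal fits in the second phase. Minimality gives $\hat k\le k(BG)\le k(G)$. Theorem 1(a) then bounds the second term in (A.7) by $Cn^{-1/(4k-2)}$.

*Theorem 2(b)–(d).* The first term in (A.7) is at most $W_1(G,\widetilde G)$. Under A2, both fits are standard normal and have at most $k(G)$ centers, so Theorem 1(b) bounds both terms. Under A3 with $p\ge2\bar k-1$, we also have $m\ge2\bar k-1$, and Theorem 1(b) again applies in both phases. When $p=\bar k=2$, use Theorem 1(c).

*Theorem 3.* Under A2, we have already shown that $\hat k\le k(G)$. Under A1, recall that $\operatorname{sep}(G)\le2R$. For large enough $C$, the separation hypothesis thus forces $2\tau_m<c_0$, and again $\hat k\le k(G)$.

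Suppose that $\hat k<k(G)$. The open balls about the true centers, with radius half their minimum distance, are disjoint. One of them contains no fitted center. Hence
$$W_1(\widehat G,G)\ge\operatorname{sep}(G)/2.$$
Under A2, this contradicts Theorem 2(b) when the constant in the hypothesis is large enough. Under A1, we now have $k(BG)+\hat k-1\le2k-2$. Theorem 1(a) and (A.7) give
$$W_1(\widehat G,G)\le C\{(p/n)^{1/4}+n^{-1/(4k-4)}\},$$
which yields the same contradiction. ∎

### A.4 Proof of Theorem 4

We use Le Cam's method. If the $\chi^2$ divergence between a mixture of alternative sample laws and a null sample law is at most one, their total variation distance is at most $1/2$. Every test then errs with probability at least $1/4$ under the null or under some alternative. An error of half the distance between the null and alternative parameters is therefore unavoidable. So is a wrong cluster count, if the counts differ. In each construction below, a small constant in $\rho$ ensures (2.2).

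Let $v,v'$ be independent and uniform on $\{\pm p^{-1/2}\}^p$. Suppose that the one-observation likelihood ratios $\Lambda_v$ satisfy
$$\mathrm E_0\Lambda_v\Lambda_{v'}\le1+b(v^\top v')^2,\qquad nb\le p/4.\tag{A.8}$$
Since $p^{1/2}v^\top v'$ is 1-sub-Gaussian, the mixture over $v$ satisfies
$$1+\chi^2\le\mathrm Ee^{nb(v^\top v')^2}\le(1-2nb/p)^{-1/2}\le\sqrt2.$$

**Proof of (a).** Removing $U_0$ and revealing $S$ can only make testing easier. We work in this more informative experiment.

First compare the point mass at zero with the law that puts mass $1/2$ at each of $\pm\rho v$. For $\rho^2\le a$,
$$\mathrm E_0\Lambda_v\Lambda_{v'}=\mathrm E\cosh(\rho^2v^\top v'/S)\le1+C\rho^4(v^\top v')^2.$$
Thus (A.8) holds with $\rho=c(p/n)^{1/4}$. The $W_1$ distance and the separation of the alternative both equal $\rho$.

Next, for $N\ge2$, let $\nu$ and $\nu'$ put mass $2^{1-N}\binom Nj$ at $2j/N-1$, for even and odd $j\in\{0,\dots,N\}$ respectively. An $N$th finite difference annihilates polynomials of degree below $N$, so their moments $m_j$ and $m'_j$ agree for $j<N$. Both laws are centered.

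Place these laws on the first axis, scaled by $\rho$. Let $\Lambda$ and $\Lambda'$ be the likelihood ratios with respect to the model with a single center at zero. Jensen's inequality gives $\Lambda'\ge e^{-\rho^2/(2S)}$, and
$$\mathrm E_0\{(\Lambda-\Lambda')^2\mid S\}=\sum_{j\ge N}\frac{(\rho^2/S)^j}{j!}(m_j-m'_j)^2\le4(\rho^2/S)^Ne^{\rho^2/S}.$$
For $\rho^2\le a/2$, the one-observation divergence is therefore at most $C\rho^{2N}$. Take $\rho=cn^{-1/(2N)}$. The $W_1$ distance and both separations are at least a constant multiple of $\rho$.

With $N=2k-1$, both laws have $k$ atoms. With $N=2k-2$, they have $k$ and $k-1$ atoms. For each assertion, using whichever of the two constructions has the larger $\rho$ proves (a).

**Proof of (b).** We use the Gaussian quadrature construction in a hidden direction (cf. Diakonikolas, Kane, and Stewart, 2017; Wu and Yang, 2020). Let $\xi$ have $k$ atoms and the same first $2k-1$ moments as $N(0,1)$. The null law is $N(0,I_p)$. Under the alternative, $M=\rho\xi v$ and $\Sigma=I_p-\rho^2vv^\top$.

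Let $H_j$ be the orthonormal Hermite polynomials, and put $b_j=\mathrm EH_j(\xi)$. Mehler's formula gives $\Lambda_v=\sum_j\rho^jb_jH_j(v^\top X)$ and $\sum_j2^{-j}b_j^2<\infty$. Since $b_1=\dots=b_{2k-1}=0$, for $\rho^2\le1/2$ we have
$$\mathrm E_0\Lambda_v\Lambda_{v'}=\sum_jb_j^2(\rho^2v^\top v')^j\le1+C\rho^{4k}(v^\top v')^2.$$
Thus (A.8) holds with $\rho=c(p/n)^{1/(4k)}$. The $W_1$ distance and the separation of the alternative are of order $\rho$, and $d_{\rm sh}(I_p,\Sigma)\ge\rho^2$.

**Proof of (c).** Let $\phi$ be the standard bivariate normal density, and put $H(x)=\|x\|^4-8\|x\|^2+8$. The Fourier transform of $H\phi$ is $q^2e^{-q/2}$. With $\epsilon=\rho^2/24$, let $U$ have density proportional to
$$(1-\epsilon H+\epsilon^2H^2)\phi\ \ge\ \tfrac34\phi.$$
This law is spherical and satisfies A3 for small $\rho$. Its characteristic function is proportional to $e^{-q/2}\{1-\epsilon q^2+\epsilon^2\pi(q)\}$ for a fixed polynomial $\pi$.

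Let $P_+$ have equally weighted centers $(\pm\rho,0)$ and scatter matrix $\operatorname{diag}(1-\rho^2/2,\,1+\rho^2/2)$. Obtain $P_-$ by interchanging the two coordinates. The mixing distributions are at $W_1$ distance $\sqrt2\rho$.

With $w=t_1^2-t_2^2$, the two scatter forms are $q\mp\rho^2w/2$. For fixed $t$ and $\rho\to0$, the log characteristic functions of $P_+$ and $P_-$ differ by
$$\underbrace{-\frac{\rho^2w}{2}-\frac{\rho^4qw}{12}}_{\text{centers}}+\underbrace{\frac{\rho^2w}{2}+2\epsilon\rho^2qw}_{\text{noise}}+O(\rho^6)=O(\rho^6).$$

The densities $f_\pm$ are smooth in $\rho$. For small $|\rho|$, their $\rho$-derivatives of order at most six are bounded by $Ce^{-0.45\|x\|^2}$, and $f_-\ge ce^{-0.55\|x\|^2}$. By the last display and the uniqueness of Fourier transforms, the derivatives of $f_+-f_-$ of order at most five vanish at $\rho=0$. Taylor's theorem gives
$$|f_+-f_-|\le C\rho^6e^{-0.45\|x\|^2},$$
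and hence $\chi^2(P_+,P_-)\le C\rho^{12}$. Taking $\rho=cn^{-1/12}$ completes the proof. ∎
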